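\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}

\title{Tests versus Summations in Non-adaptive Quantitative Group Testing: The Exact Asymptotic Trade-off at Constant Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the cost of forming the tests in non-adaptive Quantitative Group Testing (QGT). Each of $N$ items is independently defective with probability $K/N$, where $K=N^{\theta+o(1)}$ and $0<\theta<1$, and the defective set must be found with vanishing error probability. The sparse-graph scheme of Karimi \emph{et al.} uses $\bigO(K\log\frac NK)$ tests and $\bigO(N\log\frac NK)$ summations. We show that the product of these costs is order-optimal if each test is summed directly from its items, and we determine how much is gained by reusing partial sums. Suppose that the tests are formed by a circuit of additions and subtractions with depth $d$ and $(\ell+o(1))N$ summations, for fixed $d\ge2$ and $\ell\ge2$. Then the minimum number of tests is $(2+o(1))K\max\{\frac{1-\theta}{\theta},\mu(d,\ell)\}$, where $\mu(d,\ell)$ is the value of a linear program over distributions of pool sizes. We solve this program for $\ell=2$. For example, at depth two with $(2+o(1))N$ summations, $(2.604\ldots+o(1))K$ tests are necessary and sufficient for every $\theta\ge0.435$. The lower bound holds for every recovery algorithm, and the matching scheme has recovery time $\bigO(N)$. With $(2-\epsilon)N$ summations, $\Omega(N)$ tests are needed at any depth.
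\end{abstract}

\section{Introduction}
In Quantitative Group Testing (QGT), a test reports how many members of a chosen set of items are defective, and the task is to find the defective items from few tests. We work in the randomized model, where $N$ items are defective independently and $K$ of them are defective on average. All schemes are non-adaptive: the tests are fixed before any outcome is seen.

A scheme also has to form its tests. Karimi, Kazemi, Heidarzadeh, Narayanan and Sprintson \cite{irregular} charge $r$ summations for a test on $r$ items. Their first theorem gives a scheme with $\bigO(K\log\frac NK)$ tests, and their second bounds its testing complexity by $\bigO(N\log\frac NK)$ summations. We ask how far these two bounds can be lowered together.

The answer depends on whether a partial sum, once formed, may be used in several tests. We therefore describe the testing algorithm by a circuit, whose depth is the number of rounds of summation. Depth should not be confused with adaptivity, since nothing is observed until all sums have been formed.

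\subsection{Related Work and Applications}
Let $K=N^{\theta+o(1)}$. If summations are free, then $(2+o(1))\frac{1-\theta}{\theta}K$ tests are necessary \cite{djackov} and sufficient \cite{gebhard,feige}. The sufficiency proofs use dense random matrices, which have $\Theta(NK)$ ones. Hahn-Klimroth and M\"uller \cite{hkm} obtained polynomial-time recovery from $\bigO(K)$ tests, with each item in polynomially many tests. The schemes of \cite{irregular,regular} have far sparser matrices and need a logarithmic factor more tests. Limits on row and column weights have also been studied for Boolean group testing \cite{gandikota}. Such limits concern circuits of depth one. We know of no earlier trade-off between tests and summations for QGT at larger depth.

Circuits of additions are surveyed in \cite{jukna}. The closest precedent for our lower bound is Morgenstern's determinant argument \cite{morgenstern}, in the bounded-depth form due to Pudl\'ak \cite{pudlak}. Lemma~\ref{lem:volume} adapts that argument. By itself it is insensitive to constant factors in the size of the circuit, whereas the answer here depends on the constant. Reducing the dimension by sending each input to two sums is a device also used in the hash circuits of size $2N+o(N)$ of Fan, Li and Yang \cite{fan}.

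Our scheme uses several known components. Its signature matrix combines Lindstr\"om's coin-weighing construction \cite{lindstrom}, in the Fourier form of Bshouty \cite{bshouty}, with recovery from power sums as in \cite{eppstein}. Applying a signature matrix to groups of inputs follows \cite{irregular,regular}. Hadamard-type recursions for weighing go back to \cite{cantor}, superposition with successive cancellation is standard \cite{cover}, and our final peeling rule is that of \cite{mashauri}.

The number of summations matters when individual items cannot be inspected. It counts the transfers needed to mix samples, or the links in a network that aggregates signals before they are measured.

\subsection{Main Contributions}
For $K=N^{\theta+o(1)}$, fixed depth $d\ge2$ and $(\ell+o(1))N$ summations with fixed $\ell\ge2$, we determine the minimum number of tests up to a factor $1+o(1)$. The lower bound covers all circuits of additions and subtractions and all recovery algorithms. We also determine the minimum at fixed depth $d\ge2$ for super-linear polynomial budgets, and show that at depth one the product of the two bounds of \cite{irregular} cannot be improved in order.

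The trade-off comes from a conflict between large and small pools of items. Write $\rho=N/K$. A pool of $\rho^{1-a}$ items supplies at most a fraction $a$ of the $\log\rho$ bits that locate a defective item, so a small budget calls for small pools. However, the count of such a pool has variance only about $\rho^{-a}$, and each further layer of linear size can amplify variances by a factor of about $\rho$ in geometric mean. Pools of this size or smaller can therefore deliver only about $\frac12(d-1-a)\log\rho$ bits per test. This gives one constraint for every $a$. We prove that these constraints, together with the classical bound, are necessary and sufficient.

\section{Problem Setup and Notations}
We write $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. The function $\log$ and the entropy $H$ use base $2$. The singular values of a matrix $\mbf X$ are $s_1(\mbf X)\ge s_2(\mbf X)\ge\cdots$, padded with zeros. Throughout, $\theta\in(0,1)$ is fixed, $K=N^{\theta+o(1)}$, and
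\[
\gamma=K/N,\qquad \rho=N/K,\qquad \tau=\theta/(1-\theta).
\]
Thus $K=\rho^{\tau+o(1)}$ and $\log\rho=\Theta(\log N)$. The vector $\mbf x\in\{0,1\}^N$ has independent entries of mean $\gamma$, and its ones mark the defective items.

A \emph{testing circuit} is a directed acyclic graph without parallel edges whose sources are the items. Every edge has a sign $\pm1$. Every node other than an item is a \emph{gate}, and holds the signed sum of its in-neighbors. Only $m$ of the gates, the \emph{tests}, are observed. Their values must be $\mbf y=\mbf A\mbf x$ for a matrix $\mbf A\in\{0,1\}^{m\times N}$. We may assume that every gate that is not a test has an outgoing edge.

The number of \emph{summations} $S$ is the number of edges, and the \emph{depth} is the largest number of edges on a path. At depth one, $S$ is the number of ones in $\mbf A$, as in \cite{irregular}. The items wired directly to a given gate with a given sign form a \emph{pool}, if there are any. Item $i$ lies in $\deg(i)$ pools. A sequence of circuits and recovery algorithms is a \emph{reliable scheme} if it recovers $\mbf x$ from $\mbf y$ with probability tending to $1$.

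A \emph{profile} is a random vector $\mbf b=(b_1,\dots,b_k)$, of random length $k\ge2$, with non-negative entries that sum to $1$. Informally, it describes an item that joins pools of sizes $\rho^{1-b_1},\dots,\rho^{1-b_k}$. For an integer $d\ge2$ put $D=d-1$. For real $\ell\ge2$, let $\mu(d,\ell)$ be the infimum of the $\mu$ for which some profile satisfies
\begin{equation}\label{eq:LP}
\E k\le\ell,\qquad T(a):=\E\sum_{j=1}^k b_j\ind{b_j>a}\le\mu\,(D-a)\quad\text{for all }0\le a<1 .
\end{equation}
This is a linear program in $\mu$ and the law of $\mbf b$. Taking $a=0$ gives $\mu\ge1/D$, so the inequality for $T(a)$ in fact holds for all real $a\le D$.

\section{Proposed Algorithm}\label{sec:alg}

\subsection{Testing Algorithm}
The scheme has three integer parameters $L$, $G\ge2$ and $R$, which do not depend on $N$. They and the other discrete choices below are fixed in Lemma~\ref{lem:alloc}. Split the items into $G$ groups whose sizes differ by at most one. Each group receives a list $(\nu_1,\dots,\nu_k)$ of integers, subject to the following condition.
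\begin{itemize}
\item[(C1)] Every list has $k\ge2$, $1\le\nu_j\le L-2$ and $\sum_j\nu_j\ge L+1$. The average of $k$ over the groups is at most $\ell$.
\end{itemize}
Put
\[
\kappa=\lceil(\log\rho)/L\rceil,\qquad \Delta=2^\kappa,\qquad t=\lceil\log^4N\rceil,\qquad h_{\max}=\lfloor\tau L\rfloor-2 .
\]
Let $\mathcal V$ be the family of sets $V\subseteq[\kappa]$ with $|V|\ge\kappa/2-\kappa^{2/3}$, and let $p$ be the largest prime not exceeding $2^{\kappa/2-\kappa^{2/3}-1}$. Let $n$ be the least power of two that is at least $t\Delta\log^2N$. Let $c$ be the least multiple of $n^{h_{\max}}$ with
\begin{equation}\label{eq:c}
c\,|\mathcal V|\,t\ge(1+1/\log N)\,\gamma\lceil N/G\rceil .
\end{equation}
Chebyshev's inequality and Bertrand's postulate give the first two of the estimates
\begin{equation}\label{eq:sizes}
|\mathcal V|=(1-o(1))\Delta,\qquad \Delta,\ n,\ p^2=\rho^{1/L+o(1)},\qquad t\Delta c=(1+o(1))K/G .
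\end{equation}
The third holds because $n^{h_{\max}}\le\rho^{\tau-2/L+o(1)}=o(K/(t\Delta))$.

\emph{Tables.} For each entry $\nu$ of its list, a group has a \emph{table} of exponent $\nu$. This is a set of gates indexed by
\[
(j,V,\lambda)\in[c]\times\mathcal V\times(\mathbb F_{p^{2\nu}}\setminus\{0\}).
\]
It has $M_\nu=K\rho^{\nu/L+o(1)}$ gates. Each item is wired to one uniformly random gate in each table of its group, and all these choices are independent. We denote the gate values by $z_{j,V,\lambda}$. The gates with a common $j$ form a \emph{cell}, and those with a common $(j,V)$ form a \emph{bin}. Here and below, a gate with no inputs has value zero and is omitted from the circuit.

\emph{Signature matrix.} For $V\in\mathcal V$ and $0\le w<p$, define $f_{V,w}:\{0,1\}^\kappa\to\{0,1\}$ as follows. Set $f_{V,w}(\xi)=1$ if the restriction of $\xi$ to $V$ is among the first $w$ even-weight strings on $V$, in lexicographic order. There are $2^{|V|-1}\ge p$ such strings.

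Expand $\lambda,\lambda^2,\dots,\lambda^t$ in a fixed basis over $\mathbb F_p$. This gives digits $w_u(\lambda)\in\{0,\dots,p-1\}$ for $u\in[2\nu t]$. The signature matrix $\mbf U$ of the table has the entry $f_{V,w_u(\lambda)}(\xi)$ in row $(u,\xi)$ and column $(V,\lambda)$. Applying one row of $\mbf U$ to each of the $c$ cells gives a \emph{cell vector} $\mbf v\in\mathbb Z^c$. Its entries count the defective items in $c$ disjoint sets. We divide the $2\nu t\Delta$ cell vectors of the table into $\nu$ \emph{sketches} of $2t\Delta$ vectors each.

\emph{Tests.} Each sketch is given one of $R$ \emph{bands} and an integer \emph{height} $h$, subject to two conditions.
\begin{itemize}
\item[(C2)] A sketch from a table of exponent $\nu$ has $1\le h\le\min\{D(L-1)-1-\nu,\ h_{\max}\}$.
\item[(C3)] Sketches in the same band have different heights and come from different groups.
\end{itemize}
Let $\mbf H$ be the $n\times n$ Sylvester--Hadamard matrix and $\mbf J$ the $n\times n$ all-ones matrix. Define the $c\times c$ matrices $\mbf H_h=\mbf I\otimes\mbf H^{\otimes h}$ and $\mbf J_h=\mbf I\otimes\mbf J^{\otimes h}$. Fix a band and an index $i\in[2t\Delta]$. Let $\mbf v_h$ be the $i$-th vector of the band's sketch of height $h$, or zero if there is no such sketch. We perform the $c$ tests
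\begin{equation}\label{eq:tests}
\sum_{h}\tfrac12(\mbf J_h+\mbf H_h)\,\mbf v_h .
\end{equation}
For each sketch present we also perform $c/n^h$ \emph{auxiliary tests}, which give the block sums appearing in $\mbf J_h\mbf v_h$. The matrices $\frac12(\mbf J_h+\mbf H_h)$ have entries in $\{0,1\}$, and by (C3) different terms of \eqref{eq:tests} involve disjoint sets of items. Hence $\mbf A$ has entries in $\{0,1\}$.

\emph{Wiring.} By (C2) we can write $h=h_1+\dots+h_D$ with $0\le h_1\le L-2-\nu$ and $0\le h_i\le L-1$ for $i\ge2$. Then $\mbf H_h=\mbf F_D\cdots\mbf F_1$, where $\mbf F_i$ applies $\mbf H$ to its own $h_i$ tensor factors. Write $\mbf F_i=\mbf F_i^+-\mbf F_i^-$ for the positive and negative parts. Starting from $(\mbf v^+,\mbf v^-)=(\mbf v_h,\mbf 0)$, layer $i+1$ of the circuit performs
\begin{equation}\label{eq:wiring}
(\mbf v^+,\mbf v^-)\leftarrow(\mbf F_i^+\mbf v^++\mbf F_i^-\mbf v^-,\ \ \mbf F_i^-\mbf v^++\mbf F_i^+\mbf v^-).
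\end{equation}
At the end the difference of the two vectors is $\mbf H_h\mbf v_h$ and their sum is $\mbf J_h\mbf v_h$. So $\mbf v^+$ is the required term of \eqref{eq:tests}.

The entries of $\mbf v_h$ have no gates of their own. The first step of \eqref{eq:wiring} and the auxiliary tests are wired directly from the table gates. In the last step only $\mbf v^+$ is formed, and its edges enter the tests directly. The circuit therefore has depth at most $D+1=d$, and it uses no subtractions.

\begin{example}\label{ex:one}
To illustrate \eqref{eq:tests}, take $n=2$, $c=8$ and a band with heights $1$ and $3$. Suppose that
\[
\mbf v_1=(2,0,1,1,1,1,1,1),\qquad \mbf v_3=(0,1,2,1,0,1,3,0).
\]
The two terms of \eqref{eq:tests} are $(2,2,2,1,2,1,2,1)$ and $(8,5,2,1,4,3,4,5)$, so the outcomes are $(10,7,4,2,6,4,6,6)$. The auxiliary tests give $(2,2,2,2)$ for $\mbf v_1$ and $8$ for $\mbf v_3$.
\end{example}

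\subsection{Recovery Algorithm}
\emph{Step 1: cell vectors.} From \eqref{eq:tests} and the auxiliary tests, compute $\mbf w=\sum_h\mbf H_h\mbf v_h$. The auxiliary tests also give the constant vector $\bar{\mbf v}_h$ that has the same total as $\mbf v_h$. In decreasing order of $h$, estimate $\mbf v_h$ by rounding each entry of
\begin{equation}\label{eq:round}
\mbf H_h^{-1}\Big(\mbf w-\sum_{g>h}\mbf H_g\mbf v_g-\sum_{g<h}\mbf H_g\bar{\mbf v}_g\Big)=\mbf v_h+\sum_{g<h}\mbf H_h^{-1}\mbf H_g(\mbf v_g-\bar{\mbf v}_g).
\end{equation}

\emph{Step 2: tables.} For each cell $j$ and each $u$, the cell vectors give the function $\sum_{V,\lambda}z_{j,V,\lambda}f_{V,w_u(\lambda)}$. Process the bins $(j,V)$ in non-increasing order of $|V|$. Subtract the bins already recovered, take the inner product with $\chi_V(\xi)=(-1)^{\sum_{i\in V}\xi_i}$, divide by $2^{\kappa-|V|}$, and reduce modulo $p$. As shown in Lemma~\ref{lem:correct}, this yields the power sums $\sum_\lambda z_{j,V,\lambda}\lambda^i$ for $i\in[t]$. Use Newton's identities to form the monic polynomial of degree $t$ whose roots have these power sums. Estimate $z_{j,V,\lambda}$ by the multiplicity of $\lambda$ as a root.

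\emph{Step 3: items.} Initially all items are undecided. The residual count of a pool is its count minus the number of its items already declared defective. If the residual count is zero, declare the pool's undecided items non-defective. If it equals the number of undecided items, declare them defective. Repeat until nothing changes.

\begin{example}
In Example~\ref{ex:one}, Step 1 finds $\mbf w=(10,4,-2,-6,2,-2,2,2)$ and $\bar{\mbf v}_1=(1,\dots,1)$. For $h=3$, the vector \eqref{eq:round} is $\frac14(1,3,9,3,1,3,13,-1)$, which rounds to $\mbf v_3$. Then $\mbf v_1=\mbf H_1^{-1}(\mbf w-\mbf H_3\mbf v_3)$.
\end{example}

\section{Main Results}
Theorem~\ref{thm:main} gives the number of tests for a linear budget of summations. Theorem~\ref{thm:mu} evaluates its constant, and Theorem~\ref{thm:other} treats smaller budgets, depth one and larger budgets. All three assume $K=N^{\theta+o(1)}$ with fixed $\theta\in(0,1)$. They are proved in Section~\ref{sec:proofs}.

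\begin{theorem}\label{thm:main}
Fix an integer $d\ge2$ and a real $\ell\ge2$, and let
\[
m^\star=2K\max\Big\{\frac{1-\theta}{\theta},\ \mu(d,\ell)\Big\}.
\]
Every reliable scheme with depth at most $d$ and at most $(\ell+o(1))N$ summations has $m\ge(1-o(1))m^\star$. Conversely, there is such a scheme with $m=(1+o(1))m^\star$. It uses no subtractions, and its recovery algorithm takes $\bigO(N)$ operations on $\bigO(\log N)$-bit words.
\end{theorem}

\begin{theorem}\label{thm:mu}
Write $\mu(d,\ell)=1/(d-1-\alpha(d,\ell))$. For all integers $d,\ell\ge2$,
\[
e^{-(d-1)(\ell-1)-1}\le\alpha(d,\ell)\le e^{-(d-1)(\ell-1)} .
\]
Moreover, $\alpha(d,2)$ is the unique root in $(0,\frac12)$ of $2\alpha=e^{\alpha-d+1}$.
\end{theorem}

\begin{theorem}\label{thm:other}
The following hold for reliable schemes.
\begin{itemize}
\item[(a)] At any depth, $S+m\ge(2-o(1))N$.
\item[(b)] At depth one, $mS\ge(\frac14-o(1))KN\ln^2\frac NK$.
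\item[(c)] Fix $d\ge2$ and $\sigma\ge0$, and let $S_N=N\rho^{\sigma+o(1)}$ with $S_N/N\to\infty$. With depth at most $d$ and at most $S_N$ summations, the minimum number of tests is
\[
(2+o(1))K\max\Big\{\frac{1-\theta}{\theta},\ \frac1{d-1+d\sigma}\Big\}.
\]
\end{itemize}
\end{theorem}

Table~\ref{tab} lists the constants for $\ell=2$. The unrestricted minimum $(2+o(1))\frac{1-\theta}{\theta}K$ is attainable at depth $d$ with $(2+o(1))N$ summations exactly when $\theta\le\theta_d:=1/(1+\mu(d,2))$.

\begin{table}[ht]
\centering
\caption{The constants for $(2+o(1))N$ summations, rounded.}\label{tab}
\begin{tabular}{|c|c|c|c|c|}\hline
$d$ & 2 & 3 & 4 & 5\\\hline
$\alpha(d,2)$ & 0.2320 & 0.0728 & 0.0255 & 0.0092\\\hline
$2\mu(d,2)$ & 2.604 & 1.038 & 0.672 & 0.501\\\hline
$\theta_d$ & 0.4344 & 0.6584 & 0.7484 & 0.7996\\\hline
\end{tabular}
\end{table}

\section{Proof of Main Theorems}\label{sec:proofs}

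\subsection{Proof of Theorem~\ref{thm:main}: Lower Bound}
We use two maximum-entropy bounds \cite{cover}. A non-negative integer variable $Y$ of mean $\eta$, and an integer vector $\mbf Y$ of covariance $\boldsymbol\Sigma$, satisfy
\begin{align}
H(Y)&\le\eta\log(1+1/\eta)+\log(1+\eta),\label{eq:geom}\\
H(\mbf Y)&\le\tfrac12\log\det\big(2\pi e(\boldsymbol\Sigma+\mbf I/12)\big).\label{eq:gauss}
\end{align}
The second is the Gaussian bound applied to $\mbf Y$ plus an independent uniform point of the unit cube.

Consider a reliable scheme with error event $\mathcal E$. Given $\mbf y$, we can describe $\mbf x$ by one bit that indicates $\mathcal E$, followed on $\mathcal E$ by the number $|\mbf x|$ of defective items and their indices. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:fano}
H(\mbf x\mid\mbf y)\le1+\lceil\log(N+1)\rceil\sqrt{\Pr(\mathcal E)\,\E(|\mbf x|+1)^2}=o(K\log\rho).
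\end{equation}
Since $H(\mbf x)\ge K\log\rho$, it follows that
\begin{equation}\label{eq:Hy}
H(\mbf y)\ge(1-o(1))K\log\rho .
\end{equation}
Each outcome has variance at most $K$, and so entropy at most $\frac12\log K+\bigO(1)$. This gives the classical bound $m\ge(2-o(1))K/\tau$. It remains to prove $m\ge(2-o(1))K\mu(d,\ell)$.

\begin{lemma}\label{lem:two}
In a reliable scheme, $\sum_i\max\{\deg(i),2\}\le S+m+o(N)$.
\end{lemma}
\begin{proof}
Suppose that $\mbf A$ has $q$ disjoint pairs of equal columns, and let $J$ count the pairs with exactly one defective item. Swaps within these pairs preserve both $\mbf y$ and the probability of $\mbf x$. The success probability is therefore at most $\E2^{-J}=(1-\gamma(1-\gamma))^q$, and so $q=o(N)$. Thus the columns are distinct after $o(N)$ items are removed.

Items of degree zero have equal columns, so there are $o(N)$ of them. Items of degree one that are wired to the same gate have columns equal up to sign, and hence equal. So the number of items of degree one is at most the number of gates plus $o(N)$. Finally, there are at most $m+S-\sum_i\deg(i)$ gates, since every gate that is not a test has an outgoing edge.
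\end{proof}

Define the \emph{level} of a pool $P$ by $a(P)=(1-\log|P|/\log\rho)_+\in[0,1]$. For $a\in[0,1]$, let $\mbf Z_a$ list the numbers of defective items in the pools of level at most $a$, and put
\[
r_i(a)=\Big(1-\sum_{P\ni i:\ a(P)\le a}a(P)\Big)_+,\qquad r(a)=\frac1N\sum_ir_i(a).
\]
The next lemma bounds from below the information that these large pools leave undetermined.

\begin{lemma}\label{lem:residual}
If $r_i(a)>0$ for all $i\in I\subseteq[N]$, then
\[
H(\mbf x_I\mid\mbf Z_a,\mbf x_{I^c})\ge\gamma\log\rho\sum_{i\in I}r_i(a)-3\gamma S .
\]
\end{lemma}
\begin{proof}
Let $P$ be a pool with $q=|P\cap I|\ge1$. Since $\rho/|P|\le\rho^{a(P)}$, we have $1+1/(\gamma q)\le2\rho^{a(P)}|P|/q$. By \eqref{eq:geom}, the number of defective items in $P\cap I$ has entropy at most
\[
\gamma q\,a(P)\log\rho+\gamma q\log(2e|P|/q)\le\gamma q\,a(P)\log\rho+3\gamma|P| .
\]
Summing over the pools of level at most $a$, whose total size is at most $S$, gives
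\[
H(\mbf Z_a\mid\mbf x_{I^c})\le\gamma\log\rho\sum_{i\in I}(1-r_i(a))+3\gamma S .
\]
The entropy in the statement equals $H(\mbf x_I)-H(\mbf Z_a\mid\mbf x_{I^c})$, and $H(\mbf x_I)\ge\gamma|I|\log\rho$.
\end{proof}

Next we bound the information that the circuit can carry to the tests. Let $\mbf B$ be the signed matrix of the edges from items to gates. The \emph{layer} of a gate is the length of a longest path that ends there. Let $\mbf W_j$ be the signed matrix of the edges from gates into gates of layer $j$. Evaluating the layers in order gives
\[
\mbf A=\mbf C\mbf B,\qquad \mbf C=\boldsymbol\Pi(\mbf I+\mbf W_d)\cdots(\mbf I+\mbf W_2),
\]
where $\boldsymbol\Pi$ selects the tests from the gates.

\begin{lemma}\label{lem:volume}
For every integer matrix $\mbf B'$ of the same shape as $\mbf B$,
\[
H(\mbf C\mbf B'\mbf x)\le3m+\frac12\max_{0\le q\le m}\Big[\sum_{i\le q}\log\big(\gamma s_i(\mbf B')^2\big)+Dq\log\Big(2+\frac{2S}q\Big)\Big],
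\]
where the bracket is zero for $q=0$.
\end{lemma}
\begin{proof}
By \eqref{eq:gauss} and $1+u\le2\max\{1,u\}$, the entropy is at most
\[
\frac m2\log(4\pi e)+\frac12\max_{0\le q\le m}\sum_{i\le q}\log\big(\gamma s_i(\mbf C\mbf B')^2\big).
\]
We use the inequalities $\prod_{i\le q}s_i(\mbf X\mbf Y)\le\prod_{i\le q}s_i(\mbf X)s_i(\mbf Y)$ and $s_i(\mbf I+\mbf W)\le1+s_i(\mbf W)$ \cite[Sec.~3.3]{horn}. The sum $\sum_is_i(\mbf W_j)^2$ counts edges, so it is at most $S$. The inequality of arithmetic and geometric means gives
\[
\prod_{i\le q}s_i(\mbf I+\mbf W_j)^2\le\prod_{i\le q}\big(2+2s_i(\mbf W_j)^2\big)\le(2+2S/q)^q .
\]
There are $D$ such factors in $\mbf C$, and $s_1(\boldsymbol\Pi)\le1$.
\end{proof}

Now let $S\le(\ell+o(1))N$. We may assume that $\mu:=\liminf m/(2K)$ is finite, and pass to a subsequence on which $m/(2K)\to\mu$. Fix $a\in[0,1]$, and let $I$ consist of the items with $r_i(a)>0$ and $\deg(i)\le\log N$. Only $o(N)$ items have larger degree. Lemma~\ref{lem:residual} and \eqref{eq:fano} therefore give
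\begin{equation}\label{eq:need}
(r(a)-o(1))K\log\rho\le H(\mbf y\mid\mbf Z_a,\mbf x_{I^c}).
\end{equation}
For $a=1$ the right side is zero, because the counts of all the pools determine $\mbf y$.

For $a<1$, let $\mbf B'$ retain the entries of $\mbf B$ that belong to items of $I$ in pools of level greater than $a$. Given $\mbf Z_a$ and $\mbf x_{I^c}$, the vector $\mbf C\mbf B'\mbf x$ determines $\mbf y$. Each row of $\mbf B'$ has at most $2\rho^{1-a}$ non-zero entries, and each column has at most $\log N$. The squared operator norm is at most the product of the largest absolute row and column sums, so $\gamma s_1(\mbf B')^2\le2\rho^{-a}\log N$. For $1\le q\le m=\bigO(K)$ and a suitable constant $C_0$, we also have
\begin{equation}\label{eq:qlog}
q\log(2+2S/q)\le q\log\rho+q\log(C_0K/q)\le q\log\rho+\bigO(K).
\end{equation}
By Lemma~\ref{lem:volume}, the right side of \eqref{eq:need} is at most $\frac m2(D-a)\log\rho+\bigO(K\log\log N)$. We have proved
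\begin{equation}\label{eq:key}
r(1)=o(1),\qquad r(a)\le\mu(D-a)+o(1)\quad\text{for each fixed }a\in[0,1).
\end{equation}

It remains to extract a profile. For item $i$, list the levels of its pools as $a_1\le a_2\le\cdots$, and put
\[
b_j=\min\{a_j,\ (1-a_1-\dots-a_{j-1})_+\}.
\]
Pad this vector with zeros to length $k=\max\{\deg(i),2\}$. We have $b_j\le a_j$ and $b_1+\dots+b_j=\min\{1,a_1+\dots+a_j\}$. Consequently,
\[
1-\sum_jb_j=r_i(1),\qquad \sum_jb_j\ind{b_j>a}\le r_i(a).
\]
Choose $i$ uniformly at random. By Lemma~\ref{lem:two}, $\E k\le\ell+o(1)$. The laws of $\mbf b$ are therefore tight on the disjoint union over $k\ge2$ of the compact sets $\{\mbf b\in[0,1]^k:\sum_jb_j\le1\}$, and a subsequence converges weakly.

The functions $k$, $1-\sum_jb_j$ and $\sum_jb_j\ind{b_j>a}$ are non-negative and lower semicontinuous. Their expectations under the limit law are thus at most the lower limits of their expectations. By \eqref{eq:key}, the limit law has $\sum_jb_j=1$ almost surely and satisfies \eqref{eq:LP}. Hence $\mu\ge\mu(d,\ell)$. \qed

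\subsection{Proof of Theorem~\ref{thm:main}: Achievability}
We first turn a profile into the discrete choices of Section~\ref{sec:alg}.

\begin{lemma}\label{lem:alloc}
For every $\mu^+>\max\{1/\tau,\mu(d,\ell)\}$, conditions (C1)--(C3) can be met with $R\le\mu^+G$.
\end{lemma}
\begin{proof}
Choose $\max\{1/\tau,\mu(d,\ell)\}<\mu_0<\mu<\mu_1<\mu^+$, and a profile that satisfies \eqref{eq:LP} for $\mu_0$. For a small $\eta\in(0,\frac12)$, replace $\mbf b$ by $(1-2\eta)\mbf b+(\eta,\eta,0,\dots,0)$. Entries that were at most $\frac12$ remain so, and larger entries do not increase. So $T(a)$ does not increase for $a\ge\frac12$. For $a<\frac12$ its new value is at most $T(a-\eta)+2\eta$, while $D-a\ge\frac12$. If $\eta$ is small enough, the new profile therefore satisfies \eqref{eq:LP} for $\mu$. All its entries are at most $1-\eta$.

Take $L$ large and put $\nu_j=\lfloor Lb_j\rfloor+1$. Then $\sum_j\nu_j\ge L+1$ and $\nu_j\le(1-\eta)L+1\le L-2$. Choose finitely many values of the list $(\nu_j)$ with total probability at least $1-1/(4L)$. Give each chosen value, of probability $\pi$ say, to $\lfloor\pi G\rfloor$ groups. Give the remaining groups the list $(\lfloor L/2\rfloor+1,\lfloor L/2\rfloor+1)$. The average of $k-2$ over the groups is at most $\E k-2$, so (C1) holds. For large $G$ at most $G/(2L)$ groups remain, and together they have at most $G$ sketches.

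The total number of sketches is at most $G(L+\ell+1)$. For $u\le DL$, the number that come from tables of exponent greater than $u$ is at most
\begin{equation}\label{eq:count}
G\Big(L\,T\Big(\frac{u-1}L\Big)+\ell+1\Big)\le G\big(\mu(DL-u+1)+\ell+1\big).
\end{equation}
Call the upper bound in (C2) the \emph{cap} of a sketch. For each integer $h\ge1$, the number of sketches with cap at most $h$ is at most
\begin{equation}\label{eq:hall}
G\big(\mu(h+D+3)+\ell+1\big).
\end{equation}
For $h<h_{\max}$, this is \eqref{eq:count} with $u=DL-D-2-h$. For $h\ge h_{\max}$, it follows from the total, because $L\le\mu\tau L\le\mu(h+3)$.

Every cap is at least $\min\{\eta,\tau\}L-D-3$. So if $L$ is large enough, independently of $G$, then all caps are positive, and \eqref{eq:hall} shows that at most $\mu_1Gh$ sketches have cap at most $h$, for every $h\ge1$. Put $R=\lceil\mu_1G\rceil$ and sort the sketches by increasing cap. Give height $1$ to the first $R$, height $2$ to the next $R$, and so on. This satisfies (C2).

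Finally, regard each sketch as an edge between its group and its height. Only finitely many lists occur, so for large $G$ this bipartite multigraph has maximum degree at most $R$, and $R\le\mu^+G$. By K\H{o}nig's edge-coloring theorem, its edges can be colored with $R$ colors so that edges with a common endpoint have different colors. Taking the colors as bands gives (C3).
\end{proof}

\begin{lemma}\label{lem:correct}
The recovery algorithm succeeds with probability $1-o(1)$ over $\mbf x$ and the random wiring.
\end{lemma}
\begin{proof}
Since $G\ge2$, with probability $1-o(1)$ every group has at most $K$ defective items. We assume this when we condition on $\mbf x$.

\emph{Step 1.} Condition on $\mbf x$ and on the coordinates $(V,\lambda)$ of all choices made by the items. Their cells remain independent and uniform. Each $\mbf v_g$ therefore counts at most $K$ independent uniform points of $[c]$, and its mean is $\bar{\mbf v}_g$. For $g<h$ and $q=n^{h-g}$, we have
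\[
\mbf H_h^{-1}\mbf H_g=q^{-1}\,\mbf I\otimes\mbf H^{\otimes(h-g)}\otimes\mbf I .
\]
Each row of this matrix has $q$ non-zero entries, all equal to $\pm1/q$. An entry of $\mbf H_h^{-1}\mbf H_g(\mbf v_g-\bar{\mbf v}_g)$ is thus a sum of independent centered variables bounded by $2/n$. By \eqref{eq:sizes}, its variance is at most
\[
K\cdot\frac qc\cdot\frac1{q^2}\le\frac K{cn}=\bigO(1/\log^2N).
\]
By Bernstein's inequality, its absolute value reaches $1/(2h_{\max})$ with probability at most $e^{-\Omega(\log^2N)}$. There are $\bigO(K)$ such entries. With probability $1-o(1)$, all errors in \eqref{eq:round} are therefore smaller than $\frac12$, and Step 1 is correct.

\emph{Step 2.} Unconditionally, the number of defective items in a bin is binomial. By \eqref{eq:c}, its mean is at most $t/(1+1/\log N)$. By the Chernoff bound it exceeds $t$ with probability at most $e^{-\Omega(\log^2N)}$, so we may assume that no bin has more than $t$.

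The function $f_{V',w}$ depends only on the coordinates in $V'$. It is therefore orthogonal to $\chi_V$ unless $V\subseteq V'$. Also $\langle f_{V,w},\chi_V\rangle=2^{\kappa-|V|}w$. When bin $(j,V)$ is processed, all strict supersets of $V$ have been subtracted. The normalized inner product is thus $\sum_\lambda z_{j,V,\lambda}w_u(\lambda)$. Modulo $p$, these numbers are the coordinates of the first $t$ power sums of the bin's multiset of labels $\lambda$. Pad this multiset with zeros to size $t$. Since $p>t$, Newton's identities determine the polynomial that has these roots. The labels are non-zero, so their multiplicities are the $z_{j,V,\lambda}$.

\emph{Step 3.} Every declaration is correct. Suppose that some items of a group remain undecided at the end. Every pool that contains an undecided item then contains both an undecided defective item and an undecided non-defective item. Starting from an undecided item, move from a defective item to a non-defective one in the same pool of table $1$, and from a non-defective item to a defective one in the same pool of table $2$, always among undecided items. This produces an alternating cycle with $s\ge1$ distinct items of each kind. Each non-defective item on the cycle shares all its pools with defective items.

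Condition on $\mbf x$ and on the choices of the defective items. There are at most $(KN)^s$ candidates for such a cycle. Each of its non-defective items must choose prescribed gates in tables $1$ and $2$, and one of at most $K$ gates in every other table. By (C1), this has probability at most
\[
\frac{K^{k-2}}{\prod_jM_{\nu_j}}\le\frac{\rho^{-1/L+o(1)}}{KN},
\]
independently for the $s$ items. The failure probability is at most $\sum_{s\ge1}(\rho^{-1/L+o(1)})^s=o(1)$ for each of the $G$ groups.
\end{proof}

We now count the resources, recalling that the number of sketches is constant. By \eqref{eq:sizes}, there are $2t\Delta cR=(2+o(1))KR/G$ tests of the form \eqref{eq:tests} and $\bigO(K/n)$ auxiliary tests. So $m\le(2+o(1))\mu^+K$.

The first layer has at most $\ell N+\bigO(1)$ edges. For one sketch, the first step of \eqref{eq:wiring} and the auxiliary tests use at most
\[
2t\Delta\,M_\nu(n^{h_1}+1)=K\rho^{(1+\nu+h_1)/L+o(1)}\le N\rho^{-1/L+o(1)}
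\]
edges. Each later step uses at most $2t\Delta\cdot2cn^{h_i}\le N\rho^{-1/L+o(1)}$ edges. Hence $S\le(\ell+o(1))N$.

Step 1 takes $\bigO(K\log N)$ operations with the fast Walsh--Hadamard transform. In Step 2, trying every label as a root, a bin takes $(\Delta+p^{2\nu})\log^{\bigO(1)}N$ operations. There are $\bigO(K)$ bins and $\nu\le L-2$, so the total is $o(N)$. Step 3 takes time linear in the size of the first layer, using two counters per pool and a queue.

By averaging, some fixed wiring has error probability $o(1)$. Letting $\mu^+$ decrease to $\max\{1/\tau,\mu(d,\ell)\}$ sufficiently slowly with $N$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:mu}}
\emph{Lower bounds.} Let a profile satisfy \eqref{eq:LP}, and write $\mu=1/(D-\alpha)$ with $\alpha\ge0$. Let $X$ equal $b_j$ with conditional probability $b_j$, so that $\Pr(X>a)=T(a)$. Condition \eqref{eq:LP} says that $X$ is stochastically dominated by the uniform distribution on $[\alpha,D]$. For every non-increasing $\phi\ge0$, therefore,
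\begin{equation}\label{eq:dual}
\E\sum_{j:\,b_j>0}b_j\phi(b_j)\ge\mu\int_\alpha^D\phi(u)\,du .
\end{equation}
We may assume $\alpha<\frac12$, since both lower bounds are trivial otherwise. With $\phi(u)=1/\min\{u,1\}$, we obtain $\ell\ge\mu(\ln(1/\alpha)+D-1)$. In particular $\alpha>0$. Since $\mu\ge1/D$, this gives $\alpha\ge e^{-D(\ell-1)-1}$.

Define
\[
F(u)=\ln(2u)+(\ell-1)(D-u).
\]
This function is concave, tends to $-\infty$ at zero, and is positive at $\frac12$. So it has a unique root $\bar\alpha$ in $(0,\frac12)$, and it is negative below that root. If $\ell=2$, then $k=2$ almost surely, and at most one entry of $\mbf b$ is smaller than $\frac12$. With $\phi(u)=u^{-1}\ind{u<\frac12}$, inequality \eqref{eq:dual} gives $1\ge\mu\ln(1/(2\alpha))$. That is, $F(\alpha)\ge0$. Hence $\alpha(d,2)\ge\bar\alpha$.

\emph{Upper bounds.} We show that $\alpha(d,\ell)\le\bar\alpha$ for every integer $\ell\ge2$. From $F(\bar\alpha)=0$ and $D-\bar\alpha>\frac12$ we get
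\begin{equation}\label{eq:abar}
\bar\alpha\le\tfrac12e^{-(\ell-1)/2}\le\tfrac12e^{-1/2}<1-\ln2 .
\end{equation}
Put $\mu=1/(D-\bar\alpha)$ and $q=e^{-1/\mu}$. Then $q<\frac12$ and $q^{\ell-1}=2\bar\alpha$. Let $b_1$ have density $\mu/u$ on $[q/2,1/2]$, and define
\[
b_j=q^{j-1}b_1\quad(j<\ell),\qquad Y=b_1+\dots+b_{\ell-1},\qquad b_\ell=1-Y .
\]
Since $Y\le2b_1\le1$, this is a profile of length $\ell$.

For $j<\ell$, the entry $b_j$ has density $\mu/u$ on $[q^j/2,q^{j-1}/2]$, and these intervals tile $[\bar\alpha,\frac12]$. Thus $T(a)\le1-\mu(a-\bar\alpha)=\mu(D-a)$ for $a\in[\bar\alpha,\frac12]$. The same bound is trivial for $a<\bar\alpha$. We also obtain $\E b_\ell=\mu(D-\frac12)$.

For $a>\frac12$, we have $T(a)=\E[b_\ell\ind{Y<1-a}]$. If this is positive, then $Y$ has density $\mu/u$ on an interval that contains $[1-a,\frac12]$. In that case,
\[
T(a)\le\E b_\ell-\int_{1-a}^{1/2}(1-u)\frac\mu u\,du\le\mu\big(D-\tfrac12\big)-\mu\big(a-\tfrac12\big)=\mu(D-a).
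\]
So \eqref{eq:LP} holds, and $\alpha(d,\ell)\le\bar\alpha$. Finally, \eqref{eq:abar} gives $(\ell-1)\bar\alpha\le1/e<\ln2$. Therefore $\bar\alpha=\frac12e^{(\ell-1)\bar\alpha}e^{-D(\ell-1)}\le e^{-D(\ell-1)}$. \qed

\subsection{Proof of Theorem~\ref{thm:other}}
Part (a) follows from Lemma~\ref{lem:two}.

For (b), the inequality $\ln(1+u)\le\sqrt u$ and \eqref{eq:geom} show that a test on $q$ items has entropy at most $2\sqrt{\gamma q}\log e$. The test sizes sum to $S$, so $H(\mbf y)\le2\sqrt{\gamma mS}\log e$ by the Cauchy--Schwarz inequality. Comparing with \eqref{eq:Hy} proves (b).

For the lower bound in (c), we may assume $m=\bigO(K)$. Apply Lemma~\ref{lem:volume} with $\mbf B'=\mbf B$, using $\prod_{i\le q}s_i(\mbf B)^2\le(S/q)^q$. Since $S/K\le\rho^{1+\sigma+o(1)}$, the calculation in \eqref{eq:qlog} gives
\[
H(\mbf y)\le\frac m2\big(d(1+\sigma)-1\big)\log\rho+o(K\log\rho).
\]
Together with \eqref{eq:Hy} and the classical bound, this is the required lower bound.

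For $\sigma=0$, achievability follows from Theorems~\ref{thm:main} and~\ref{thm:mu} by letting $\ell$ grow slowly. For $\sigma>0$, give every group the list $(\lfloor L/2\rfloor+1,\lfloor L/2\rfloor+1)$. Omit the table gates, and wire their items directly in their place. This frees one layer, so \eqref{eq:wiring} can have $d$ steps. Allow
\[
h_1\le\lfloor\sigma L\rfloor-2,\qquad h_i\le\lfloor(1+\sigma)L\rfloor-1\quad(2\le i\le d).
\]
The first step and the auxiliary tests use $\bigO(Nt\Delta n^{h_1})$ edges per sketch, and each later step uses $\bigO(Kn^{h_i})$. Both are at most $N\rho^{\sigma-1/L+o(1)}=o(S_N)$.

Every sketch can now have any height from $1$ to some $h^*=L\min\{\tau,D+d\sigma\}-\bigO(1)$ with $h^*\le h_{\max}$. There are at most $G(L+2)$ sketches. For large $G$, the edge coloring in Lemma~\ref{lem:alloc} places them in $R=\lceil G(L+2)/h^*\rceil$ bands. Lemma~\ref{lem:correct} and the count of tests use (C2) only through $1\le h\le h_{\max}$. So the scheme is reliable and has $(2+o(1))KR/G$ tests. Letting $G$ and then $L$ grow proves (c). \qed

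\section{Comparison Results}
The smallest leading coefficient in the tables of \cite{irregular} gives about $1.05K\log\frac NK$ tests, with $\Theta(N\log\frac NK)$ summations at depth one. By Theorem~\ref{thm:other}(b), no other graph, signature matrix or recovery algorithm can lower the order of one of these costs at depth one without raising the order of the other. One more layer removes the logarithm from both.

For example, let $\theta=\frac34$. At depth two, the minimum number of tests is asymptotically $2K$ with the budget of \cite{irregular}, and about $2.604K$ with $(2+o(1))N$ summations. With the latter budget, it falls to about $1.038K$ at depth three and $0.672K$ at depth four. It reaches the unrestricted minimum $\frac23K$ at depth five. For the same $\theta$, the polynomial-time guarantee of \cite{hkm} is $(8+\delta)\frac{1+\sqrt\theta}{1-\sqrt\theta}\frac{1-\theta}{\theta}K$ tests for any $\delta>0$, which is about $37K$.

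Unequal pool sizes are essential for these constants. Suppose that all pools have the same size, as the right nodes in \cite{irregular} do. The relation $r(1)=o(1)$ in \eqref{eq:key} forces their common level to be at least $1/\ell-o(1)$. Then $r(a)=1$ for each fixed $a<1/\ell$ and all large $N$, so \eqref{eq:key} gives
\[
m\ge\frac{(2-o(1))K}{d-1-1/\ell}.
\]
For $d=\ell=2$ this is $(4-o(1))K$. The profile that attains $2\mu(2,2)\approx2.604$ instead places an item in two pools of sizes $\rho^{1-u}$ and $\rho^{u}$, where $u$ has density proportional to $1/u$ on $[\alpha(2,2),\frac12]$.

These comparisons are asymptotic, and we make no claim about moderate $N$. Our recovery time $\bigO(N)$ is also larger than the $\bigO(K\log\frac NK)$ of \cite{irregular}. We leave open whether the whole trade-off can be attained with that recovery time.

\end{document}
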